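\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\NS}{\mathcal{NS}}
\newcommand{\MC}{\mathcal{MC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\mathrm{vol}}

\title{The Maximum Number of Winning Placements\\ in Majority-based Preference Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In majority-based preference diffusion, each node of a connected $n$-node graph ranks $\alpha\ge 3$ alternatives and swaps adjacent alternatives to agree with most of its neighbors. There are $\alpha^n$ ways to place a given alternative in the initial rankings. A placement is a solution if it guarantees that the alternative ends up first everywhere. We ask how many solutions a network can have.

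We prove that the maximum is $\alpha^{n-\Theta(\sqrt n)}$, with constants independent of $\alpha$. Moreover, it lies between $\alpha^{n-\lceil\sqrt n\rceil}$ and $e^{\mathcal{O}(\sqrt n)}\alpha^{n-\sqrt n}$. Every regular graph has $\alpha^{n-\Theta(\tau)}$ solutions, where $\tau(\alpha-1)$ is the minimum cost of a solution. This relation fails for irregular graphs.

Finally, we show that symmetry reduces the maximum. Regular graphs can have $\alpha^{n-\mathcal{O}(\sqrt n)}$ solutions, but vertex-transitive graphs have at most $\alpha^{n-\Omega(n^{3/5})}$. For vertex-transitive graphs in which every two adjacent nodes share a fixed fraction of their neighbors, the exponent $3/5$ improves to $2/3$, and a family of such graphs attains $2/3$.
\end{abstract}

\section{Introduction}

People revise their rankings of candidates and products after talking to their friends. A campaign that knows the social network can exploit this. If it secures the right supporters at the start, peer pressure does the rest. For this reason, the vulnerability of a network is commonly measured by the cost of the cheapest campaign that is certain to succeed.

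The cheapest campaign is only one initial state. It says little about whether winning states are rare or common. In a network where they are common, an alternative could be assured of unanimous support by an accident of who happens to like it, even though it is the favorite of a minority.

Zehmakan~\cite{Z24} began to count winning states in the Preference Diffusion model of~\cite{FYTMB13,BEEG16}. He called a placement of an alternative in the initial rankings a \emph{solution} if it forces that alternative to win, and he estimated the number of solutions on cycles and complete graphs. On both, the solutions form an exponentially small fraction of all placements. He also asked which graph parameters control this number, and suggested regularity and vertex-transitivity, reasoning that a graph with many solutions should give many nodes similar power.

We study the extremal question behind these counts. \emph{How many solutions can an $n$-node network have?} Equivalently, if the network is designed first and the alternative is then placed at random, how likely can it be that its victory is guaranteed? We answer this for general graphs and then examine the effect of regularity and vertex-transitivity.

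\subsection{Preliminaries}

\textbf{Graph Definitions.} Throughout, $G=(V,E)$ is a simple, undirected, connected graph on $n\ge2$ nodes. We write $\Gamma(v)$ for the neighborhood of $v$, $d(v)$ for its degree, and $\Gamma_S(v):=\Gamma(v)\cap S$. Let $e(S,S'):=\sum_{v\in S}|\Gamma_{S'}(v)|$, so that $e(S,S)$ counts each edge inside $S$ twice. Put $\partial(S):=e(S,V\setminus S)$ and $\vol(S):=\sum_{v\in S}d(v)$. The \emph{maximum average degree} is $\kappa(G):=\max_{S\ne\emptyset}e(S,S)/|S|$. The \emph{weight} of a node is $w(v):=\lfloor d(v)/2\rfloor+1$, and $w(S):=\sum_{v\in S}w(v)$. Note that $d(v)/2\le w(v)\le d(v)$. A graph is \emph{vertex-transitive} if any node can be mapped to any other by an automorphism.

\medskip\noindent
\textbf{Preference Diffusion Model.} A \emph{profile} gives each node a strict linear order of $\alpha$ alternatives. An updating node draws a pair of alternatives uniformly at random. It swaps them if they are adjacent in its order and more than half of its neighbors order them the other way. In the asynchronous (APD) model, one uniformly random node updates in each round. In the synchronous (SPD) model, all nodes update, with independent draws. A profile is \emph{fixed} if no update can change it. Both models reach a fixed profile with probability one~\cite[Section 2]{Z24}.

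\medskip\noindent
\textbf{Solutions and Cost.} A \emph{placement} assigns a position in $\{1,\dots,\alpha\}$ to each node. It is a \emph{solution} if, from every profile in which an alternative $a$ occupies these positions, every reachable fixed profile has $a$ first at all nodes. Position $i$ costs $\alpha-i$, and costs add up over the nodes. We denote the number of solutions by $\NS(G)$ and their minimum cost by $\MC(G)$, and we set
\[
\tau(G):=\MC(G)/(\alpha-1).
\]

\noindent
\textbf{Cohesive Sets and Anchors.} A non-empty set $C\subseteq V$ is \emph{cohesive} if $|\Gamma_C(v)|\ge d(v)/2$ for all $v\in C$. An \emph{anchor} is a cohesive set that intersects every cohesive set. For example, $V$ is an anchor.

\medskip\noindent
\textbf{Random Sets.} A set is \emph{$r$-random} if it contains each node independently with probability $r$.

\medskip\noindent
\textbf{Assumptions.} As in~\cite{Z24}, we assume $\alpha\ge3$. It may depend on $n$ unless we say that it is fixed. All results hold in both the APD and the SPD model. Logarithms are natural, and $x_+:=\max\{x,0\}$. We do not optimize constants.

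\subsection{Our Contribution}

Our main result, Theorem~\ref{general}, states that there is an absolute constant $c>0$ such that every graph satisfies
\[
\NS(G)\le\min\left\{\alpha^{n-c\sqrt n},\ e^{21\sqrt n}\,\alpha^{n-\sqrt n}\right\}.
\]
For every $n$, some graph has at least $\alpha^{n-\lceil\sqrt n\rceil}$ solutions. Thus the first bound has the right order in the exponent for every $\alpha\ge3$, and the second shows that the coefficient of $\sqrt n$ tends to $1$ as $\alpha$ and $n$ grow. In particular, with three alternatives, the largest possible probability that a random placement guarantees a win is $e^{-\Theta(\sqrt n)}$. Both bounds also hold with $n/(\kappa(G)+1)$ in place of $\sqrt n$, so this probability is exponentially small in $n$ on all planar graphs.

It is known that a solution has at least $\sqrt n$ first positions~\cite{Z24}. For fixed $\alpha$, this excludes almost nothing, since a random placement has about $n/\alpha$ of them. Our proof shows that randomly located first positions are of little use. An adversary who receives a $0.34$-random set of supporters for free, and sees it before acting, must still buy $\Omega(\sqrt n)$ further nodes in expectation. An entropy argument turns this into a count.

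On regular graphs, we identify the parameter that controls $\NS(G)$. It is the minimum cost. Every regular graph satisfies
\[
\alpha^{n-\tau}\le\NS(G)\le\min\left\{\alpha^{n-c\tau},\ e^{21\tau}\alpha^{n-\tau}\right\},\qquad \tau=\tau(G)
\]
(Theorem~\ref{regular}). Regularity cannot be dropped: for each fixed $\alpha$, there are graphs with $\tau=\Omega(n)$ and more than $\alpha^{n-\sqrt n}$ solutions. We also prove that $\tau\ge2\sqrt n-2$ on regular graphs, which is tight up to an additive constant for infinitely many $n$.

Vertex-transitive graphs turn out to be far from extremal. They satisfy $\tau\ge n^{3/5}/5$, and hence have at most $\alpha^{n-\Omega(n^{3/5})}$ solutions (Theorem~\ref{transitive}). If, in addition, every two adjacent nodes share at least a $\sigma$ fraction of their neighbors, then $\tau\ge(\sigma n^2)^{1/3}/8$. We construct such graphs with $\sigma=1/8$ and $\tau\le2n^{2/3}$. For vertex-transitive graphs without the additional condition, we do not close the gap between the exponents $3/5$ and $2/3$.

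\subsection{Related Work}

The model was introduced in~\cite{FYTMB13} and extended in~\cite{BEEG16}. The closest work is~\cite{Z24}, which defines $\MC(G)$ and $\NS(G)$.

\textit{How many solutions are there?} Up to polynomial factors, the complete graph has $(4(\alpha-1))^{n/2}$ solutions and the cycle has $\psi^n$, with $\psi$ of order $\alpha^{1/3}$~\cite{Z24}. Both counts have the form $e^{\mathcal{O}(\tau)}\alpha^{n-\tau}$, which we establish for all regular graphs. We know of no earlier bound showing that the fraction of solutions tends to zero on all graphs when $\alpha$ is fixed.

\textit{How small can a winning set be?} Anchors are the \emph{monotone dynamic monopolies} of two-color majority dynamics in which a tied node keeps its color. Lower bounds of order $\sqrt n$ for monotone monopolies, proved by counting boundary edges, go back to Peleg~\cite{P98}; see also~\cite{Z19,Z24}. Without monotonicity, a constant number of nodes can suffice under deterministic synchronous updates~\cite{B01}. Sharper bounds are known for tori and other specific topologies~\cite{FKRRS03,FLLPS04,JZ18}. Our bounds apply to all regular graphs and all vertex-transitive graphs, respectively. The notion of a cohesive set is from Morris~\cite{M00}, and the description of spreading sets as those meeting every such obstacle is standard, cf.~\cite{Za12}. Section~\ref{structure} collects these known arguments in the form we need.

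\textit{Can a random minority win?} Random initial sets have been studied on tori and random regular graphs~\cite{K10,GZ17}. If supporters never defect, then for every $r>0$ there are regular graphs on which an $r$-random set spreads everywhere with high probability under the strict majority rule~\cite{MPP15}. Our upper bound shows that this is impossible on every graph for $r=1/\alpha$, once supporters may defect and the win must hold for all update orders.

\textit{Where do the tools come from?} Lemma~\ref{coupling} uses Marton's sequential coupling~\cite{M86}, and is in the spirit of Talagrand's one-sided inequalities for two densities~\cite{T95}. Lemma~\ref{metric} combines averaging over automorphisms, as in~\cite{BS92}, with the spreading metrics used for linear arrangements~\cite{ENRS00}.

\section{Structure of Solutions}
\label{structure}

We first reduce the problem to one about anchors. The necessity in Lemma~\ref{char} and the edge count in Lemma~\ref{order} follow the proof of the minimum cost bound in~\cite{Z24}.

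\begin{lemma}
\label{char}
A placement is a solution if and only if the set $L$ of nodes that receive the first position contains an anchor.
\end{lemma}
\begin{proof}
If all nodes of a cohesive set rank the same alternative first, they do so forever, since none of them ever sees a strict majority against it.

Suppose that $L$ contains an anchor $C$. In a reachable fixed profile, let $B$ be the set of nodes that do not rank $a$ first. Then $B$ is disjoint from $C$, so it is not cohesive. If $B\neq\emptyset$, some $v\in B$ therefore has more than half of its neighbors outside $B$. This node can swap $a$ with the alternative just above it, which is impossible in a fixed profile. Hence $B=\emptyset$.

Conversely, take a solution and an alternative $b\ne a$. Put $b$ second on $L$ and first elsewhere. As long as some node ranks $a$ first while more than half of its neighbors rank $b$ first, let this node alone swap $a$ and $b$. Such a round is also possible in the SPD model, because the other nodes may draw their first and last alternatives, which are not adjacent. When this procedure stops, the set $C\subseteq L$ of nodes ranking $a$ first is empty or cohesive, and all other nodes rank $b$ first. A cohesive set disjoint from $C$ would keep $b$ first forever. So $C$ intersects every cohesive set, including $V$, and is an anchor.
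\end{proof}

It follows that $\tau(G)$ is the minimum size of an anchor. In particular, it does not depend on $\alpha$. It also follows that
\begin{equation}
\label{count}
\NS(G)=\alpha^n\cdot\Prob[\text{a $(1/\alpha)$-random set contains an anchor}]\ \ge\ \alpha^{n-\tau(G)}.
\end{equation}

\begin{lemma}
\label{order}
A cohesive set $C$ is an anchor if and only if $V\setminus C$ can be listed as $u_1,u_2,\dots$ so that each $u_i$ has more than half of its neighbors in $C_{i-1}:=C\cup\{u_1,\dots,u_{i-1}\}$. In this case, $\partial(C_i)\le\partial(C)-i$ for all $i$, and $n\le w(C)$.
\end{lemma}
\begin{proof}
If $C$ is an anchor and $C_{i-1}\ne V$, then $V\setminus C_{i-1}$ is not cohesive, which provides $u_i$. Conversely, suppose the list exists and let $B\subseteq V\setminus C$ be non-empty. The earliest node of $B$ has fewer than half of its neighbors in $B$, so $B$ is not cohesive.

Adding $u_i$ removes more edges from the boundary than it creates, so $\partial(C_i)\le\partial(C)-i$. Since $\partial(V)=0$, we get $n\le|C|+\partial(C)$. Finally, cohesion gives $\partial(C)\le\sum_{v\in C}\lfloor d(v)/2\rfloor$.
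\end{proof}

\section{Maximum Number of Solutions}

\subsection{General Graphs}

Theorem~\ref{general} has two ingredients. Lemma~\ref{coupling} shows that if a random set is not too unlikely to contain an anchor, then a denser random set can be made to contain one by adding few nodes. Proposition~\ref{complete} shows that few nodes are not enough. Its proof uses the binomial estimates of Lemma~\ref{binomial}, which are proved in Appendix~\ref{binomial-appendix}.

\begin{lemma}
\label{coupling}
Let $0<p<1$, and let $Q$ be the probability that a $p$-random set contains an anchor. There are jointly distributed sets $R_r$ and $T_r$, for $p<r<1$, such that $R_r$ is $r$-random, $R_r\cup T_r$ contains an anchor with probability one, and
\[
\int_p^1\E[|T_r|]\,\frac{r-p}{r^2}\,dr\le\log\frac1Q.
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of a $p$-random set, and let $\nu$ be $\mu$ conditioned on containing an anchor. We sample a set $L$ from $\nu$ by visiting the nodes $v_1,\dots,v_n$ in turn. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Let $\theta_i$ be the conditional probability under $\nu$ that $v_i\in L$, given the decisions on $v_1,\dots,v_{i-1}$. Put $v_i$ in $L$ exactly when $U_i\le\theta_i$. Define
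\[
R_r:=\{v_i:U_i\le r\},\qquad T_r:=\{v_i\in L:\theta_i>r\}.
\]
Then $R_r$ is $r$-random and $L\subseteq R_r\cup T_r$.

The ratio $\nu(L)/\mu(L)$ equals $1/Q$. Writing this ratio as a product over the nodes and taking the expected logarithm gives
\[
\log\frac1Q=\sum_{i=1}^n\E\left[\theta_i\log\frac{\theta_i}p+(1-\theta_i)\log\frac{1-\theta_i}{1-p}\right].
\]
Let $\varphi(\theta):=\theta\log(\theta/p)+p-\theta$. The inequality $x\log(x/y)\ge x-y$ shows that the expression in brackets is at least $\varphi(\theta_i)$, and also that $\varphi\ge0$. For $\theta>p$, we have $\varphi(\theta)=\theta\int_p^\theta(r-p)r^{-2}\,dr$. Hence
\[
\log\frac1Q\ge\int_p^1\sum_{i=1}^n\E\big[\theta_i\mathbf 1\{\theta_i>r\}\big]\,\frac{r-p}{r^2}\,dr.
\]
The sum equals $\E[|T_r|]$, because $U_i$ is independent of $\theta_i$.
\end{proof}

\begin{lemma}
\label{binomial}
Let $X$ be binomial with parameters $d\ge1$ and $0<r<1$, and let $w=\lfloor d/2\rfloor+1$.
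\begin{enumerate}[(a)]
\item If $r\le0.34$, then $w\,r\,\Prob[X\ge d/2]\le0.99$.
\item If $r\le0.34$, then $w\,\Prob[X\ge0.4d]\le d\,e^{-0.0072d}$.
\item $\E[(X-2\sqrt r\,d)_+]\le\sqrt r/4$.
\end{enumerate}
\end{lemma}

\begin{proposition}
\label{complete}
There is an absolute constant $c_0>0$ with the following property. Let $G$ be any graph and $s=\max\{\sqrt n,\,n/(\kappa(G)+1)\}$, or let $G$ be regular and $s=\tau(G)$. Let $R$ be $r$-random, with $0<r<1$. Let $T$ be a random set, which may depend on $R$ arbitrarily, such that $R\cup T$ contains an anchor with probability one.
\begin{enumerate}[I]
\item If $r\le0.34$, then $\E[|T|]\ge c_0s$.
\item For every $r$, $\E[|T|]\ge(1-10\sqrt r)s$.
\end{enumerate}
\end{proposition}
\begin{proof}
We call the two choices of $s$ the general case and the regular case. Choose an anchor $C\subseteq R\cup T$. Replacing $T$ by $T\cap C$, we may assume that $T\subseteq C$ and $C\setminus T\subseteq R$. Put $X_v:=|\Gamma_R(v)|$ and $t_v:=|\Gamma_T(v)|$. Since $C$ is cohesive,
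\begin{equation}
\label{support}
t_v+X_v\ge d(v)/2\qquad\text{for all }v\in C.
\end{equation}
Let $f(T):=|T|+e(T,T)$. We have $f(T)\le|T|^2$ and $f(T)\le(\kappa(G)+1)|T|$. So, in the general case,
\begin{equation}
\label{size}
|T|/s\ge\min\{1,\,f(T)/n\}.
\end{equation}
We will bound $w(C)$ in terms of $T$ and of error terms that depend on $R$ alone. The dependence between $T$ and $R$ then plays no role.

\smallskip\noindent\textit{Part I.} For $J\ge10$, define
\[
A:=\sum_{v\in V}w(v)\mathbf 1\{v\in R,\ X_v\ge d(v)/2\},\qquad
Y_J:=\sum_{v\in V}w(v)\mathbf 1\{d(v)>J,\ X_v\ge0.4d(v)\}.
\]
The event $v\in R$ is independent of $X_v$, so $\E[A]\le0.99n$ by Lemma~\ref{binomial}(a). By Lemma~\ref{binomial}(b), we can fix an absolute constant $J\ge10$ with $\E[Y_J]\le0.005n$, and then an absolute constant $J'\ge10$ with $(2J+1)\E[Y_{J'}]\le0.001n$.

Consider a node $v\in C$ that is not counted in $Y_J$. Either $d(v)\le J$, or $t_v>d(v)/10$ by~\eqref{support}. In both cases,
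\begin{equation}
\label{node}
w(v)\le J\max\{1,t_v\}.
\end{equation}
A node $v\in C\setminus T$ with $t_v=0$ is counted in $A$, again by~\eqref{support}. Therefore $w(C\setminus T)\le A+Y_J+J\sum_{v\in V}t_v$. Since $\sum_{v\in V}t_v=\vol(T)\le2w(T)$, we obtain
\begin{equation}
\label{weight}
w(C)\le(2J+1)\,w(T)+A+Y_J.
\end{equation}

In the regular case, all nodes have the same weight $w_0$. We have $w(C)\ge w_0s$, and $n\le w_0s$ by Lemma~\ref{order}. Taking expectations in~\eqref{weight} and dividing by $w_0$ gives $(2J+1)\E[|T|]\ge0.005s$.

In the general case, apply~\eqref{node} with $J'$ in place of $J$ to the nodes of $T$. This gives $w(T)\le J'f(T)+Y_{J'}$. Together with~\eqref{weight} and $n\le w(C)$, it yields
\[
n\le Mf(T)+Z,\qquad\text{where } M:=(2J+1)J',\quad Z:=A+Y_J+(2J+1)Y_{J'}.
\]
Thus $(1-Z/n)/M$ is at most $f(T)/n$, and it is also at most $1$. By~\eqref{size} and $\E[Z]\le0.996n$, we get $\E[|T|]\ge0.004s/M$. The constant $c_0=0.004/M$ works in both cases.

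\smallskip\noindent\textit{Part II.} We may assume that $r<1/100$. Put $\epsilon:=2\sqrt r$ and $Y:=\sum_{v\in V}(X_v-\epsilon d(v))_+$. By Lemma~\ref{binomial}(c), $\E[Y]\le\sqrt r\,n/4$. Since $C\setminus T\subseteq R$,
\begin{equation}
\label{edges}
e(C,C\setminus T)\le\sum_{v\in C}X_v\le\epsilon\,\vol(C)+Y.
\end{equation}

In the regular case, with degree $d$, cohesion shows that the left side is at least $d|C\setminus T|/2$. Hence $|T|\ge(1-2\epsilon)|C|-2Y/d$. Since $|C|\ge s$ and $n\le ds$, we get $\E[|T|]\ge(1-4.5\sqrt r)s$.

In the general case, cohesion gives $\vol(C)/2\le e(C,C)\le e(T,T)+2e(C,C\setminus T)$. By~\eqref{edges}, it follows that $(1-4\epsilon)\vol(C)/2\le e(T,T)+2Y$. Using $n\le w(C)\le|C|+\vol(C)/2$ and $|C|\le|T|+|R|$, we obtain
\[
(1-4\epsilon)n\le f(T)+|R|+2Y.
\]
By~\eqref{size}, $|T|/s\ge1-4\epsilon-(|R|+2Y)/n$. The expectation of the right side is at least $1-8\sqrt r-r-\sqrt r/2\ge1-10\sqrt r$.
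\end{proof}

\begin{theorem}
\label{general}
There is an absolute constant $c>0$ such that for every $\alpha\ge3$ and every connected graph $G$ on $n\ge2$ nodes,
\[
\NS(G)\le\min\left\{\alpha^{n-cs},\ e^{21s}\alpha^{n-s}\right\},\qquad\text{where } s=\max\left\{\sqrt n,\ \frac n{\kappa(G)+1}\right\}.
\]
The bound remains valid if $s$ is replaced by any smaller positive number.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{coupling} with $p=1/\alpha$. By~\eqref{count}, $\NS(G)=Q\alpha^n$. Since $p\le1/3<0.34$, Part I of Proposition~\ref{complete} gives
\[
\log\frac1Q\ge c_0s\int_p^{0.34}\frac{r-p}{r^2}\,dr=c_0s\left(\log(0.34\alpha)+\frac1{0.34\alpha}-1\right).
\]
The expression in parentheses is positive for all $\alpha\ge3$, and its ratio to $\log\alpha$ tends to $1$. So it is at least $c_1\log\alpha$ for an absolute constant $c_1>0$. This proves the first bound with $c=c_0c_1$.

Part II gives
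\[
\log\frac1Q\ge s\int_p^1(1-10\sqrt r)\frac{r-p}{r^2}\,dr\ge s\left(\log\alpha-1-10\int_0^1\frac{dr}{\sqrt r}\right)=s(\log\alpha-21),
\]
which is the second bound. Both bounds have the form $Q\le\beta^s$. Since $Q\le1$, such a bound stays true when $s$ decreases.
\end{proof}

\noindent
\textbf{Tightness.} We use the clique with leaves from~\cite{Z24}. Take a clique on $t=\lceil\sqrt n\rceil$ nodes and attach the other $n-t\le t(t-1)$ nodes as leaves, at most $t-1$ to each clique node. The clique is an anchor, so $\NS(G)\ge\alpha^{n-\lceil\sqrt n\rceil}$ by~\eqref{count}. Hence
\[
\max_G\NS(G)=\alpha^{n-\Theta(\sqrt n)}.
\]
The term $n/(\kappa(G)+1)$ is tight in the same sense. For $k\ge2$, attach $k$ leaves to each node of a connected $k$-regular graph. The result has maximum average degree $k$, and the original $n/(k+1)$ nodes form an anchor.

\subsection{Regular Graphs}

On a regular graph, the same argument gives matching bounds for each individual graph.

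\begin{theorem}
\label{regular}
For every $\alpha\ge3$ and every connected regular graph $G$, with $\tau=\tau(G)$ and $c$ as in Theorem~\ref{general},
\[
\alpha^{n-\tau}\le\NS(G)\le\min\left\{\alpha^{n-c\tau},\ e^{21\tau}\alpha^{n-\tau}\right\}.
\]
Furthermore, $\tau\ge2\sqrt n-2$.
\end{theorem}
\begin{proof}
The lower bound on $\NS(G)$ is~\eqref{count}. The proof of Theorem~\ref{general} uses $s$ only through Proposition~\ref{complete}, so it applies with $s=\tau$.

For the last claim, let $d$ be the degree and $j=\lfloor d/2\rfloor$. If $n-\tau<j$, then $\tau>n/2\ge2\sqrt n-2$. Otherwise, take a minimum anchor and let $U$ consist of the last $j$ nodes in the list of Lemma~\ref{order}. Every node of $U$ has at least $d-j+1\ge j+1$ neighbors outside $U$. Hence
\[
j(j+1)\le\partial(U)=\partial(C_{n-\tau-j})\le\tau j-(n-\tau-j).
\]
This gives $n\le\tau+j(\tau-j)\le\tau+\tau^2/4\le(\tau/2+1)^2$.
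\end{proof}

\noindent
\textbf{Tightness.} For $k\ge1$, arrange $k(k+2)$ nodes in a ring and join each to the $k$ nearest nodes on either side. Add a clique on $k+2$ new nodes. Join each ring node to one clique node, so that each clique node gets $k$ ring neighbors. The graph is $(2k+1)$-regular and has $n=(k+1)(k+2)$ nodes. The clique together with $k+1$ consecutive ring nodes is cohesive. If we list the remaining nodes around the ring, each has $k$ earlier ring neighbors and one clique neighbor. By Lemma~\ref{order}, $\tau\le2k+3=\sqrt{4n+1}$. So this regular graph has at least $\alpha^{n-2\sqrt n-1}$ solutions.

\medskip\noindent
\textbf{Irregular Graphs.} The following example shows that the minimum cost does not control $\NS(G)$ in general. It also shows that a factor exponential in $\sqrt n$ is needed in the second bound of Theorem~\ref{general}.

\begin{proposition}
\label{irregular}
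For each fixed $\alpha\ge3$, there are arbitrarily large connected graphs with $\tau(G)=\Omega(n)$ and $\NS(G)\ge\alpha^{n-(\gamma+o(1))\sqrt n}$, where $\gamma=\sqrt{\alpha/(\alpha+1)}<1$.
\end{proposition}
\begin{proof}
Let $t$ be large and $j=\lfloor t/(2\alpha)\rfloor$. Attach $t-1+2j$ leaves to each node of a clique on $t$ nodes. Then $n=t(t+2j)$, so $t=(\gamma+o(1))\sqrt n$. A clique node has degree $2(t-1+j)$.

Each clique node forms a cohesive star with its leaves. An anchor intersects every such star. Being cohesive, it then contains the center and at least $j$ of its leaves. Thus $\tau(G)\ge t(j+1)=\Omega(n)$.

Conversely, the clique together with at least $j$ leaves of each star is an anchor. A $(1/\alpha)$-random set contains the clique with probability $\alpha^{-t}$. Its expected number of leaves in each star is at least $t/\alpha\ge2j$. By the Chernoff bound, it contains at least $j$ leaves of every star with probability $1-te^{-\Omega(t)}$, independently of the clique. By~\eqref{count}, $\NS(G)\ge(1-o(1))\alpha^{n-t}$.
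\end{proof}

\subsection{Vertex-Transitive Graphs}

Vertex-transitive graphs are regular, so by Theorem~\ref{regular} it suffices to bound $\tau=\tau(G)$ from below. An anchor intersects each of its images under automorphisms, but this alone gives only $\tau\ge\sqrt n$. To do better, we construct an invariant metric in which an anchor is covered by few small balls. In this subsection, $G$ is vertex-transitive with degree $d$ and diameter $D$. Recall that $n\le\tau d$ by Lemma~\ref{order}.

\begin{lemma}
\label{metric}
There is a metric $\rho$ on $V$, invariant under automorphisms, such that for every node $v$:
\begin{enumerate}[(a)]
\item $\sum_{u\in\Gamma(v)}\rho(u,v)\le2\tau d$;
\item for every $x\ge0$, at most $4x+1$ nodes $u$ satisfy $\rho(u,v)\le x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi:V\to\{1,\dots,n\}$ number the nodes of a minimum anchor first, and the other nodes in the order of Lemma~\ref{order}. Every initial segment has boundary at most $\tau d$. An edge $\{u,v\}$ lies in the boundary of exactly $|\pi(u)-\pi(v)|$ initial segments. Therefore
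\[
\sum_{\{u,v\}\in E}|\pi(u)-\pi(v)|\le n\tau d.
\]
Let $g$ be a uniformly random automorphism and set $\rho(u,v):=\E[|\pi(gu)-\pi(gv)|]$. This is an invariant metric. The node $gv$ is uniform on $V$, and $g$ maps $\Gamma(v)$ onto $\Gamma(gv)$. So the sum in (a) is $2/n$ times the sum displayed above, which proves (a).

For (b), let $b$ be the number of nodes in question. For each $g$, their images under $u\mapsto\pi(gu)$ are $b$ distinct integers. The distances of these integers from $\pi(gv)$ add up to at least $0+1+1+2+2+\cdots$, with $b$ terms. This sum is $\lfloor b^2/4\rfloor\ge b(b-1)/4$. Taking expectations gives $b(b-1)/4\le bx$.
\end{proof}

\begin{lemma}
\label{diameter}
We have $\tau\ge dD/24$.
\end{lemma}
\begin{proof}
In this proof, balls and distances refer to the shortest-path metric of $G$. Let $C$ be a minimum anchor, and let $h$ be the least radius of a ball that contains a cohesive set. A single node is not cohesive, so $h\ge1$. By transitivity, every ball of radius $h$ contains a cohesive set, and hence a node of $C$.

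Fix $z\in V$ and take $x\in C$ within distance $h$ of $z$. The component of $x$ in the subgraph induced by $C$ is cohesive. By the choice of $h$, it leaves the ball of radius $h-1$ around $x$. So it contains a node at each distance $0,1,\dots,h$ from $x$. Select one such node for each distance divisible by $3$. We have selected at least $(h+1)/3$ nodes. Their neighborhoods are disjoint, and each contains at least $d/2$ nodes of $C$. Thus the ball of radius $2h+1$ around $z$ contains at least $d(h+1)/6$ nodes of $C$.

Along a shortest path of length $D$, take centers $z$ spaced $4h+3$ apart. This gives at least $D/(4h+4)$ disjoint balls of radius $2h+1$. Summing over them proves the lemma.
\end{proof}

\begin{theorem}
\label{transitive}
Let $G$ be a connected vertex-transitive graph of degree $d$, let $\alpha\ge3$, and let $c$ be as in Theorem~\ref{general}.
\begin{enumerate}[I]
\item We have $\tau(G)\ge n^{3/5}/5$, and so $\NS(G)\le\alpha^{n-cn^{3/5}/5}$.
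\item If every two adjacent nodes have at least $\sigma d$ common neighbors, where $0<\sigma\le1$, then $\tau(G)\ge(\sigma n^2)^{1/3}/8$, and so $\NS(G)\le\alpha^{n-c(\sigma n^2)^{1/3}/8}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds on $\NS(G)$ follow from those on $\tau$ by Theorem~\ref{regular}. Distances in this proof refer to the metric $\rho$ of Lemma~\ref{metric}.

\smallskip\noindent\textit{Part I.} Let $C$ be a minimum anchor. By Lemma~\ref{metric}(a), a node has at most $d/4$ neighbors at distance more than $8\tau$. So every $v\in C$ has at least $d/4$ nodes of $C$ within distance $8\tau$. Let $N$ be a maximal subset of $C$ whose pairwise distances exceed $16\tau$. The balls of radius $8\tau$ around its nodes are disjoint, so $|N|\le4\tau/d$. By maximality, every node of $C$ is within distance $16\tau$ of $N$.

For every automorphism $g$, the set $gC$ is cohesive and therefore intersects $C$. A common node is within distance $16\tau$ of both $gN$ and $N$. Hence there are $x,y\in N$ with $\rho(gx,y)\le32\tau$. For fixed $x,y$ and a uniformly random $g$, this event has probability at most $(128\tau+1)/n$ by Lemma~\ref{metric}(b). A union bound and $d\ge n/\tau$ give
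\[
1\le\left(\frac{4\tau}d\right)^2\frac{129\tau}n\le\frac{2064\,\tau^5}{n^3}.
\]
Since $2064<5^5$, the claim follows.

\smallskip\noindent\textit{Part II.} Let $u$ and $v$ be adjacent. Sum the inequality $\rho(u,v)\le\rho(u,z)+\rho(z,v)$ over their common neighbors $z$. By Lemma~\ref{metric}(a), we get $\sigma d\,\rho(u,v)\le4\tau d$. So every edge has length at most $4\tau/\sigma$, and $V$ lies in a ball of radius $4\tau D/\sigma$. Lemma~\ref{metric}(b) then gives $n\le17\tau D/\sigma$. Multiplying this lower bound on $\tau$ with those from Lemmas~\ref{diameter} and~\ref{order}, we obtain
\[
\tau^3\ge\frac{\sigma n}{17D}\cdot\frac{dD}{24}\cdot\frac nd=\frac{\sigma n^2}{408}\ge\frac{\sigma n^2}{8^3}.\qedhere
\]
\end{proof}

\noindent
\textbf{Tightness of Part II.} Let $k\ge3$ and $n=k^3$. Take the residues modulo $n$ as nodes, and join $x$ to $x\pm i$ and $x\pm ik$ for $1\le i\le k-1$. This graph is connected and vertex-transitive, with degree $d=4(k-1)$. Every edge lies in a clique on $k$ nodes, namely an arithmetic progression with difference $1$ or $k$. So adjacent nodes have at least $k-2\ge d/8$ common neighbors.

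Let $C$ be the union of $I=\{0,\dots,k^2-1\}$ and the set $H$ of multiples of $k$. A node of $H$ has $2(k-1)$ neighbors in $H$. A node of $I$ has at least $2(k-1)$ neighbors in $I$, obtained by changing one of its two digits in base $k$. Thus $C$ is cohesive.

List the nodes outside $C$ in increasing order. For such a node $x$, each of the $2(k-1)$ neighbors $x-i$ and $x-ik$ is earlier in the list or in $C$. The next multiple of $k$ after $x$, taken modulo $n$, is one further neighbor in $C$. By Lemma~\ref{order}, $C$ is an anchor. Hence $\tau\le2n^{2/3}$ and $\NS(G)\ge\alpha^{n-2n^{2/3}}$.

\section{Future Work}

\textbf{Vertex-Transitive Graphs.} Every vertex-transitive graph has $\tau=\Omega(n^{3/5})$, and some have $\tau=\mathcal{O}(n^{2/3})$. The correct exponent remains open. Our proof of the $n^{2/3}$ bound needs every edge to have length $\mathcal{O}(\tau)$ in the metric of Lemma~\ref{metric}, whereas in general we control only the average length.

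\medskip\noindent
\textbf{The Constant for Fixed $\alpha$.} Does $(n-\log_\alpha\max_G\NS(G))/\sqrt n$ converge as $n$ grows, and to what? By Theorem~\ref{general} and Proposition~\ref{irregular}, a limit would lie strictly between $0$ and $1$, and would tend to $1$ as $\alpha$ grows.

\medskip\noindent
\textbf{Larger Minorities.} For every fixed $p<0.34$, our argument shows that a $p$-random set contains an anchor with probability $e^{-\Omega(\sqrt n)}$. This fails at $p=1/2$, where the probability is $1/2$ on complete graphs of odd order. We do not know whether the bound holds for every fixed $p<1/2$.

\appendix
\section{Proof of Lemma~\ref{binomial}}
\label{binomial-appendix}

(a) For $i\ge d/2$ and $r\le1/2$, we have $r^i(1-r)^{d-i}\le(r(1-r))^{d/2}$. Also, $\sum_{i\ge d/2}\binom di\le\frac34\cdot2^d$ for every $d\ge1$. Since $4r(1-r)\le0.9$ and $d/2\ge w-1$, it follows that
\[
\Prob[X\ge d/2]\le\tfrac34\big(4r(1-r)\big)^{d/2}\le\tfrac34\cdot0.9^{\,w-1}.
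\]
Over the positive integers, $w\cdot0.9^{\,w-1}$ is largest at $w=9$ and $w=10$, where it is below $3.88$. So the quantity in (a) is at most $0.34\cdot0.75\cdot3.88<0.99$.

\medskip\noindent
(b) Hoeffding's inequality states that $\Prob[X\ge(r+\delta)d]\le e^{-2\delta^2d}$ for $\delta>0$. Take $\delta=0.06$ and use $w\le d$.

\medskip\noindent
(c) Put $y=X-rd$ and $z=\sqrt r\,d$. Since $r\le\sqrt r$, we have $X-2\sqrt r\,d\le y-z$. The inequality $(y-2z)^2\ge0$ gives $(y-z)_+\le y^2/(4z)$. Finally, $\E[y^2]\le rd$, so the expectation in (c) is at most $rd/(4\sqrt r\,d)=\sqrt r/4$. \qed

\end{document}
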